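# EXPLORATION THROUGH A TRAINED SHARED TRUNK: A THEORY OF ENSEMBLE COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble exploration scales to large networks by placing many heads on one trained trunk. The Ensemble++ paper reports that this *ensemble coupling* can cause linear regret, and responds by blocking the heads' gradients. Its guarantee, however, assumes frozen features. We analyze the trained case. For every architecture, when the random priors are attached to the trained features, coupling acts on the trunk as a penalty $(\tau^2-\sigma^2)\times\text{effective dimension}$, where $\tau$ and $\sigma$ are the prior and perturbation scales. In two-layer linear networks this gives a sharp threshold between $\sqrt T$ and nearly linear regret. When the priors are attached to a frozen copy of the trunk, no training procedure can collapse a sufficiently large ensemble. For rewards linear in the prior features, any trunk that fits the joint loss as well as its initialization then gives regret $\tilde O(\sqrt{KdPT})$. Here the action sets are i.i.d. of size $K$, the last layer has width $d$, and the network has $P$ parameters. The features may move arbitrarily far, and the width need not grow with $T$. Deep linear trunks attain the Thompson sampling rate $\tilde O(d^{3/2}\sqrt T)$ on adaptive action sets. Under a diversity condition, the guarantee extends to rewards that require new features. Under weight decay, blocking the heads' gradients gives linear regret.

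## 1 INTRODUCTION

An agent that explores by Thompson sampling needs a plausible hypothesis about its environment in every round. Ensemble sampling obtains one from models trained on perturbed data (Lu & Van Roy, 2017). With neural networks, the members commonly share a feature extractor, or *trunk*, and differ only in their last layer (Osband et al., 2016).

*Scalable Exploration via Ensemble++*, cited below as [E++], asks whether this sharing is safe. It observes linear regret for shared-layer ensembles, attributes it to conflicting gradients, and stops those gradients at the trunk. Existing theory cannot assess this diagnosis, for two reasons:

- **Frozen features.** The analysis of [E++] and the sharpest later results (Janz et al., 2026; Hwang & Oh, 2026) use a fixed feature map, so coupling is absent.
- **Lazy training.** Neural guarantees (Zhang et al., 2021; Xu et al., 2022; Sun et al., 2025) take the width polynomial in $T$, which keeps the network close to its linearization.

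**This paper makes three contributions.**

1. **A law of coupling.** We compute the effect of the heads on the trunk, for any architecture and adaptively collected data (Proposition 1).
2. **Regret bounds with a trained trunk.** Frozen priors and unblocked gradients give $\sqrt T$ regret under a checkable condition on the training loss (Theorem 1). Theorem 2 covers rewards outside the span of the initial features. To our knowledge, these are the first regret bounds for jointly trained shared-trunk ensembles outside the lazy regime.
3. **A classification of designs.** We locate the threshold at which coupling becomes harmful (Theorem 3). Under weight decay, exactly one of the four natural designs succeeds (Proposition 3).

| Prior features | Heads' gradients | Trunk penalized toward initialization | Trunk penalized toward zero |
|---|---|---|---|
| Trained | Blocked (as in [E++]) | $\sqrt T$ | linear |
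| Trained | Allowed | sharp threshold | linear |
| Frozen | Blocked | $\sqrt T$ | linear |
| **Frozen** | **Allowed** | $\sqrt T$ | $\sqrt T$ |

Table 1: Worst-case regret of two-layer linear networks trained to optimality, up to logarithms. Theorem 1 extends the last row to general trunks.

**Organization.** Sections 2 and 3 give the setting and the coupling law. Section 4 describes the method, Section 5 its guarantees, and Section 6 the other designs. Related work and proofs are in the appendices.

## 2 BACKGROUND

**Sequential decisions.** In round $t\le T$, where $T\ge3$, the agent receives a set $\mathcal A_t$, which may depend on the entire past. It plays $A_t\in\mathcal A_t$ and observes $Y_t=f^*(A_t)+\epsilon_t$. We assume that $|f^*|\le1$, that $\epsilon_t$ is 1-sub-Gaussian given everything preceding it, and that maxima are attained by measurable selections. The regret is
$$R(T)=\sum_{t\le T}\Big(\max_{a\in\mathcal A_t}f^*(a)-f^*(A_t)\Big).$$

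**Trunks.** A trunk is a map $\phi_w$ from actions to $\mathbb R^d$, with parameter $w\in\mathcal W$ and initialization $w_0$.

**Assumption 1.** There are $P\ge d$ and $D\ge3$ such that $\|\phi_w(a)\|\le D$ and, for every $\iota\in(0,1]$, the class $\{\langle\phi_w,v\rangle:w\in\mathcal W,\|v\|\le1\}$ has a sup-norm $\iota$-cover of size at most $(D/\iota)^P$.

Any network with bounded weights that is Lipschitz in its weights qualifies, with $P$ the number of parameters in the trunk and one head. Deep linear trunks on the unit ball of $\mathbb R^d$, with end-to-end operator norm at most $D/3$, have $P=d$ at every depth. Our bounds depend on $D$ only logarithmically.

**Shared-layer ensembles.** Let $\mathbf Z_0\in\mathbb R^{d\times M}$ and $\mathbf z_1,\mathbf z_2,\ldots\in\mathbb R^M$ have independent standard normal entries. The vector $\mathbf z_s$ is drawn after $Y_s$ and is never redrawn. The base network and the $M$ heads are
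$$\hat f=\langle\phi_w,b\rangle,\qquad h_m=\langle\phi_w,\theta_m\rangle+\tau\langle\psi,\mathbf Z_{0,m}\rangle,$$
where $\mathbf Z_{0,m}$ is column $m$ of $\mathbf Z_0$. The prior is **tied** if $\psi=\phi_w$ and **detached** if $\psi=\phi_{w_0}$. Given the trunk, the last layers attain the minima in
$$\mathcal L_t^{\rm base}(w)=\min_b\sum_{s<t}\big(Y_s-\hat f(A_s)\big)^2+\|b\|^2,$$
$$\mathcal L_t^{\rm ens}(w)=\frac1M\sum_m\min_{\theta_m}\Big[\sum_{s<t}\big(\sigma z_{s,m}-h_m(A_s)\big)^2+\|\theta_m\|^2\Big].$$
The joint loss $\mathcal L_t=\mathcal L^{\rm base}_t+\mathcal L^{\rm ens}_t$ is the average loss of the $2M$ members $\hat f\pm h_m$ on the labels $Y_s\pm\sigma z_{s,m}$.

**Coupled** training fits the trunk to $\mathcal L_t$. **Stop-gradient** training fits it to $\mathcal L_t^{\rm base}$. Ensemble++ combines stop-gradient training with a tied prior ([E++], equation 17).

The agent acts greedily on
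$$\tilde f=\hat f+\frac{\beta}{\sqrt M}\sum_m\zeta_mh_m.\tag{1}$$
The fresh index $\zeta$ is either $\mathcal N(0,I_M)$, which mixes the heads, or uniform on $\{\pm\sqrt M e_m\}$, which selects one member. All results hold for both choices.

**Notation.** Write $\|f\|_t^2=\sum_{s<t}f(A_s)^2$, and $|x|_q=(\frac1M\sum_m|x_m|^q)^{1/q}$ for $x\in\mathbb R^M$. The matrices $\Phi$ and $\Psi$ have rows $\phi_w(A_s)^\top$ and $\psi(A_s)^\top$ for $s<t$. The constants $C,c>0$ may change between lines, and $C$ in a hypothesis is sufficiently large. For $\varepsilon\le1/25$, set
$$M(\varepsilon)=C\varepsilon^{-2}P\log(DPT/\varepsilon).$$

## 3 THE ORIGIN OF ENSEMBLE COUPLING

Let $S_w=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top$. Its trace $\mathrm{df}_t(w)$ is the effective dimension of the trunk on the observed data.

**Proposition 1 (Coupling law).** *Let the prior be tied and $M\ge M(\varepsilon)$. With probability at least $1-1/T$, for all $t\le T$ and all $w$,*
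$$\Big|\mathcal L_t^{\rm ens}(w)-C_t-(\tau^2-\sigma^2)\,\mathrm{df}_t(w)\Big|\le5\varepsilon d\max(\sigma,\tau)^2,$$
*where $C_t$ does not depend on $w$.*

**Explanation.** The random conflict between heads averages out as $M$ grows, and a systematic term remains. If $\tau>\sigma$, the trunk is rewarded for deleting features, because deleting a feature also deletes the prior attached to it. If $\tau=\sigma$, coupled and stop-gradient training have the same limiting objective.

**Detaching the prior.** For a fixed design and a detached prior, direct calculation gives
$$\mathbb E\,\mathcal L_t^{\rm ens}(w)=\sigma^2\big(t-1-\mathrm{df}_t(w)\big)+\tau^2\operatorname{tr}\Psi^\top(I-S_w)\Psi .$$
The last term is the ridge error of reconstructing the prior features from the trunk. Coupling now rewards the trunk for retaining them.

## 4 METHOD

**Design principles.** We keep the loss and sampling rule of [E++], restore the frozen prior network of Osband et al. (2018), and let every head train the trunk. The optimizer is arbitrary. Its output is accepted if
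$$\mathcal L_t(w_t)\le\mathcal L_t(w_0)+\eta\tag{2}$$
for a fixed tolerance $\eta\ge0$.

---
**Algorithm 1** Coupled ensemble with a detached prior

Draw $\mathbf Z_0$ and freeze $\psi=\phi_{w_0}$. For $t=1,\ldots,T$:

1. Propose $w_t$ by any procedure, using any past data and perturbations.
2. If (2) fails, set $w_t=w_0$.
3. Fit the last layers, draw $\zeta_t$, and form $\tilde f_t$ by (1).
4. Observe $\mathcal A_t$ and play $A_t\in\arg\max_{a\in\mathcal A_t}\tilde f_t(a)$.
5. Observe $Y_t$, then draw and store $\mathbf z_t$.
---

Both sides of (2) are computed by ridge regression, so no nonconvex problem has to be solved. Any descent method started at $w_0$ passes the test. So does any minimizer of $\mathcal L_t+\Omega$ with $\Omega\ge0$, provided $\eta\ge\Omega(w_0)$.

## 5 UNCERTAINTY AND REGRET ANALYSIS

Fix a norm bound $B\ge1$, and put
$$L=\log(BDPT),\qquad\beta_0=\frac B\tau+\frac{C\sqrt{PL}}\sigma,\qquad\Gamma=PL+B^2+(\sigma^2+\tau^2)d+\eta .$$

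### 5.1 Key Lemma: Sharing Prevents Collapse

For an action $a$, define
$$\alpha=\Phi(I+\Phi^\top\Phi)^{-1}\phi_w(a),\qquad u=\psi(a)-\Psi^\top\alpha,\qquad\varrho(a)^2=\tau^2\|u\|^2+\sigma^2\|\alpha\|^2 .$$

**Lemma 1.** *Let $M\ge M(1/25)$. With probability at least $1-1/T$, the following hold for all $t\le T$, all trunks $w$, all prior features $\psi=\phi_{w'}$, and all actions $a$.*

*(a)* $\mathbb P_\zeta\big(\tilde f(a)\ge\hat f(a)+\frac\beta3(\varrho(a)-\sigma/T)\big)\ge\frac1{20}$.

*(b)* $\varrho(a)^2\ge\psi(a)^\top(\tau^{-2}I+\sigma^{-2}\Psi^\top\Psi)^{-1}\psi(a)$.

*(c) If $f^*=\langle\psi,\theta^*\rangle$ with $\|\theta^*\|\le B$, then $|\hat f(a)-f^*(a)|\le\beta_0(\varrho(a)+\sigma/T)$.*

**Significance.** The right side of (b) is the exact Gaussian posterior variance for the prior features. With a detached prior it does not involve $w$. Even a trunk chosen with full knowledge of the perturbations cannot push $\varrho^2$ below it. Part (c) does not require the trained trunk to represent $f^*$.

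**Main idea.** A shared trunk applies the same linear weights $\alpha$ to every head's targets. Therefore
$$h_m(a)=\tau\langle u,\mathbf Z_{0,m}\rangle+\sigma\sum_{s<t}\alpha_sz_{s,m},\qquad\hat f(a)-f^*(a)=-\langle u,\theta^*\rangle+\sum_{s<t}\alpha_s\epsilon_s,\tag{3}$$
where the second identity uses the hypothesis of (c). Whatever bias or variance the trunk causes in the base network reappears as disagreement among the heads.

On a fixed Gaussian design problem, coupling makes this correspondence hold for trunks of any size.

**Proposition 2 (Calibration without a capacity bound).** *Drop Assumption 1 and the bound on $f^*$. Fix $A_1,\ldots,A_{t-1}$. Let the prior be detached, $\sigma=\tau=\sqrt M$, and $f^*=\langle\psi,\theta^*\rangle$, with $\theta^*$ and the noise independent and standard normal. Suppose that the optimizer sees the labels and perturbations only through the function $\mathcal L_t(\cdot)$. Then for every $M\ge1$, fixed $a$, and $x>0$,*
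$$\mathbb P\big(|\hat f(a)-f^*(a)|>x\,|h(a)|_2/\sqrt M\big)\le\mathbb P(|\mathsf t_M|>x),$$
*where $h(a)=(h_m(a))_m$ and $\mathsf t_M$ is Student's variable with $M$ degrees of freedom.*

### 5.2 Regret with a Trained Trunk

We measure how errors on past actions transfer to new ones by a generalized eluder dimension. Write $\chi=(\phi_w,\phi_{w'})$ for a pair of trunks, and let
$$\mathfrak d=1+\sup_{a_1,\ldots,a_T}\sum_{t\le T}\ \sup_{g=\langle\chi,v\rangle-f^*}\frac{\min\{1,g(a_t)^2\}}{1+\|v\|^2+\sum_{s<t}g(a_s)^2},$$
where the inner supremum is over all $w,w'$ and $v\in\mathbb R^{2d}$.

**Theorem 1.** *Let Assumption 1 hold and $f^*=\langle\phi_{w_0},\theta^*\rangle$ with $\|\theta^*\|\le B$. If $M\ge M(1/25)$ and $\beta\ge\max(1,3\beta_0)$, then for every proposal procedure, Algorithm 1 satisfies*
$$\mathbb E R(T)\le C\beta\sqrt{\mathfrak d\,\Gamma\,T}.$$
*If the action sets are i.i.d., independent of the past, and have at most $K$ elements, then $\mathfrak d$ may be replaced by $KL$.*

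**Implications.** Take $B=1$, $\sigma=\tau=\sqrt{PL/d}$, $\beta=C\sqrt d$, and $\eta\le PL$. Then $M=O(PL)$ heads give the following bounds.

| Trunk | Action sets | Expected regret |
|---|---|---|
| Any, including deep ReLU networks | i.i.d., at most $K$ actions | $O(L\sqrt{KdPT})$ |
| Any | adaptive | $O(\sqrt{\mathfrak d\,dPLT})$ |
| Deep linear | adaptive | $O(d^{3/2}L\sqrt T)$ |

Table 2: Consequences of Theorem 1.

The first row requires no bound on the eluder dimension. The last has the same dependence on $d$ and $T$, up to logarithms, as linear Thompson sampling and frozen-feature Ensemble++.

### 5.3 Learning New Features

Under the reward assumption of Theorem 1, freezing the trunk would also work, so that theorem shows only that training is safe. We next allow rewards that the initial features cannot express. The additional part must be identifiable from the randomness of the action sets, while the prior directions may still require exploration.

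**Assumption 2.** Let $\psi=\phi_{w_0}$. Some $w^\circ$ satisfies $f^*=\langle\phi_{w^\circ},\theta^\circ\rangle$ and $\psi=U\phi_{w^\circ}$, with $\|\theta^\circ\|\le B$ and $\|U\|_{\rm op}\le1$. For some $\nu\ge1$, every $g=\langle\phi_w,b\rangle-f^*$ splits as $g=\langle\psi,\theta\rangle+r$, where $\|\theta\|\le\nu(B+\|b\|)$ and, in every round,
$$\mathbb P\Big(\inf_{a\in\mathcal A_t}|g(a)|\ge\|r\|_\infty/\nu\ \Big|\ \text{past}\Big)\ge\tfrac12 .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Take $\sigma=\tau=1$, $M\ge M(1/25)$, and $\beta=C\nu\sqrt\Gamma$. If the trunks in Algorithm 1 satisfy $\mathcal L_t(w_t)\le\mathcal L_t(w^\circ)+\eta$, as global minimizers do, then*
$$\mathbb ER(T)\le C\nu\Gamma\sqrt{\mathfrak dT}.$$
*Again, $\mathfrak d$ may be replaced by $KL$ for i.i.d. sets of at most $K$ actions.*

**Example.** Each action is a pair $(a_1,a_2)$, with $a_1$ in the unit ball of $\mathbb R^k$ and $a_2\in[-1,1]^N$. Action sets are i.i.d. of size $K$. Their first components have an arbitrary joint law. Their second components are uniform and independent of each other and of the first components. The reward is $\langle a_1,\vartheta\rangle+\langle a_2,\omega\rangle$, where $\omega$ is $k$-sparse and $\|\vartheta\|+\|\omega\|_1\le1$.

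A trunk of width $2k$ that learns which coordinates to use has regret $\tilde O(k^2K^{3/2}\sqrt T)$, polylogarithmic in $N$ (Appendix D.4). A fixed feature map needs dimension at least $N$ to represent all these rewards.

## 6 WHEN THE OTHER DESIGNS FAIL

Consider $\phi_W(a)=Wa$, where $W\in\mathbb R^{d\times d}$, $\|W\|_{\rm op}\le2$, and $W_0=I$. Actions lie in the unit ball, and $f^*=\langle\cdot,\theta^*\rangle$ with $\|\theta^*\|\le1$. In each round, $W_t$ globally minimizes the training loss plus a penalty.

**Theorem 3 (Sharp threshold).** *Fix $\sigma,\tau,\gamma>0$, on which constants may depend. Use coupled training, a tied prior, and the penalty $\gamma\|W-I\|_F^2$.*

*(a) If $\tau^2<\sigma^2+\gamma$, then $M\ge Cd^3\log(dT)$ and $\beta=C\sqrt{d\log(dT)}$ give $\mathbb ER(T)=\tilde O(d^{3/2}\sqrt T)$ on every instance. With stop-gradient training and either prior, this holds for all $\sigma,\tau,\gamma$.*

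*(b) If $\tau^2>\sigma^2+\gamma$, then for all large $T$ and $1\le\beta\le T^{1/10}$, there is an instance with $d=2$ on which every $M\ge C\beta^4\log^3T$ gives*
$$\mathbb ER(T)\ge\frac{cT}{\beta^2\log T}.$$

For the inflation used in (a), the lower bound is $\Omega(T/\log^2T)$. Harmful coupling therefore exists, more heads do not remove it, and a stop-gradient does remove it in this model. That remedy depends on the penalty.

**Proposition 3 (Weight decay).** *Use the penalty $\gamma\|W\|_F^2$ with $d=2$, and break ties in a fixed order. For all $\sigma,\tau,\gamma,\beta>0$ and $M\ge1$, each design other than coupled training with a detached prior has an instance with $\mathbb ER(T)\ge c\min(1,\beta\tau)T$.*

*For the design of Ensemble++, and any $n_0\ge1$, there is an instance with regret at least $(T-n_0)/(8n_0)$ despite $n_0$ forced plays of the optimal action.*

Theorem 1 covers the remaining design under both penalties, with $\eta=0$ and $\eta=\gamma d$ respectively.

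## 7 CONCLUSION AND FUTURE WORK

An ensemble must disagree where its mean is wrong, and agree where data are plentiful. For rewards that the prior can express, a shared trunk with a detached prior gives the first property automatically. The heads' gradients supply the second. With a tied prior, the same gradients can remove the prior itself.

**Limitations and future directions.** We solve the last layers exactly, so changing the trunk requires a pass over the buffer. The regret bounds use a number of heads that grows with $P$, and they do not exclude optimization difficulties at the small $M$ used in the experiments of [E++]. Theorem 2 assumes successful nonconvex optimization. Extending Proposition 2 to adaptive data under a specific optimizer could remove the dependence on $P$.

# APPENDIX

## A ADDITIONAL RELATED WORK

Frozen additive priors are due to Osband et al. (2018). The closest precursor of Lemma 1(b) is Ciosek et al. (2020), who show that errors in fitting random priors are conservative in expectation on fixed data. Lemma 1 holds simultaneously for all trunks and for adaptive data, and it also controls the base network's error. Lyle et al. (2022) preserve features by regressing auxiliary heads on initial network outputs, which resembles the effect described in Section 3. Proposition 2 uses the spherical symmetry argument of Läuter (1996).

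Lemma 2 below extends the sequential projection lemma of [E++] using the Brownian representation of Janz et al. (2026). Our regret decomposition follows the optimism argument of Abeille & Lazaric (2017). The quantity $\mathfrak d$ is a variant of those of Russo & Van Roy (2013) and Agarwal et al. (2023). The potential argument for i.i.d. action sets comes from Xu & Zeevi (2020) and Xie et al. (2023).

Methods without ensembles, such as that of Simchi-Levi & Xu (2022), attain better finite-action rates. Our contribution concerns what shared-trunk ensembles can guarantee.

## B UNIFORM SEQUENTIAL PROJECTION

**Lemma 2.** *Let $M\ge M(\varepsilon)$, $c_1=\sqrt{2/\pi}$, and $c_2=1$. With probability at least $1-1/T$, the following hold for all $t\le T$, pairs $\chi$, $u\in\mathbb R^d$, $v\in\mathbb R^{2d}$, and $q\in\{1,2\}$. With $f=\langle\chi,v\rangle$ and $\varrho^2=\|u\|^2+\|f\|_t^2$,*
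$$\Big|\,\Big|\mathbf Z_0^\top u+\sum_{s<t}f(A_s)\mathbf z_s\Big|_q-c_q\varrho\,\Big|\le\varepsilon\Big(\varrho+\frac{\|v\|}{DT}\Big),\tag{4}$$
$$\Big|\sum_{s<t}f(A_s)\epsilon_s\Big|\le C\sqrt{PL}\Big(\|f\|_t+\frac{\|v\|}{DT}\Big).\tag{5}$$

*Proof.* **A Brownian estimate.** Let $\mathbf X$ be standard Brownian motion in $\mathbb R^M$, and let $\varepsilon'=\varepsilon/50$. For $r\le1$, the variable $|\mathbf X(r)|_q$ is an $M^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its mean is within $M^{-1/2}\le\varepsilon'$ of $c_q\sqrt r$. Hence it is within $2\varepsilon'$ of $c_q\sqrt r$, except with probability $2e^{-M\varepsilon'^2/2}$.

By Lévy's maximal inequality, $\mathbf X$ moves by at most $2\varepsilon'$ in $|\cdot|_2$ from the start of an interval of length $\varepsilon'^2$, except with probability $2e^{-M/2}$. A grid of that spacing gives
$$\sup_{r\le1}\big||\mathbf X(r)|_q-c_q\sqrt r\big|\le5\varepsilon'.$$
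Rescale to $O(\log(DT))$ intervals $[0,4^j]$. Except with probability $C\varepsilon^{-2}\log(DT)e^{-cM\varepsilon^2}$, we obtain
$$\big||\mathbf X(r)|_q-c_q\sqrt r\big|\le\frac\varepsilon5\Big(\sqrt r+\frac1{DT}\Big)\qquad\text{for all }r\le1+2D^2T.\tag{6}$$

**One direction.** Fix $(u,f)$ with $\|u\|,\|v\|\le1$. Each coefficient $f(A_s)$ is determined before $\mathbf z_s$. The vector in (4), as a process in $t$, can therefore be realized as $\mathbf X(\|u\|^2+\|f\|_t^2)$.

Indeed, set $\mathbf Z_0^\top u=\mathbf X(\|u\|^2)$, and generate $f(A_s)\mathbf z_s$ as the next Brownian increment of duration $f(A_s)^2$. Draw all remaining Gaussian components independently. The strong Markov property shows that the joint law is unchanged. Thus (6) applies.

**All directions.** Cover these pairs $(u,f)$ by members of the same class, at scale $\iota=\varepsilon/(CDT(T+d))$. The logarithm of the cover size is $O(P\log(DPT/\varepsilon))$. With probability at least $1-1/(2T)$, (6) holds for every cover point, and every $\mathbf z_s$ and every row of $\mathbf Z_0$ has $|\cdot|_2\le2$.

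Rounding changes the vector in (4) by at most $2\iota(T+\sqrt d)$ in $|\cdot|_2$, and changes $\varrho$ by at most $\iota\sqrt{T+1}$. The left side of (4) is therefore at most $\frac\varepsilon2(\varrho+\frac1{DT})$. This implies (4) when $\|v\|=1$. It also implies (4) when $\|u\|=1$, since then $\varrho\ge1$. Homogeneity gives the general case.

**Reward noise.** For fixed $f$ and $\lambda>0$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta$ and for all $t$,
$$\Big(\sum_{s<t}f(A_s)\epsilon_s\Big)^2\le(\lambda+\|f\|_t^2)\log\frac{\lambda+\|f\|_t^2}{\lambda\delta^2}.$$
Take $\lambda=(DT)^{-2}$ and a union bound over a $1/(DT^2)$-cover of the functions with $\|v\|\le1$. The event $\max_s|\epsilon_s|\le C\sqrt L$ controls the rounding error. This proves (5) for $\|v\|=1$, and hence for all $v$, with failure probability at most $1/(2T)$. ∎

## C COUPLING AND CALIBRATION

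### C.1 Proof of Proposition 1

Let $\Lambda=I+\Phi^\top\Phi$ and $z_m=(z_{s,m})_{s<t}$. Minimizing over $\theta_m+\tau\mathbf Z_{0,m}$ shows that the loss of head $m$ is
$$\sigma^2\|z_m\|^2+\tau^2\|\mathbf Z_{0,m}\|^2-\|\sigma\Phi^\top z_m+\tau\mathbf Z_{0,m}\|_{\Lambda^{-1}}^2.$$
Only the last term depends on $w$. If $v_1,\ldots,v_d$ are the columns of $\Lambda^{-1/2}$, the average over $m$ of that squared norm is
$$\sum_i\Big|\tau\mathbf Z_0^\top v_i+\sigma\sum_{s<t}\langle\phi_w(A_s),v_i\rangle\mathbf z_s\Big|_2^2 .$$
Since $\|v_i\|^2+\|\Phi v_i\|^2=1$, (4) places summand $i$ within $5\varepsilon\max(\sigma,\tau)^2$ of $\tau^2\|v_i\|^2+\sigma^2\|\Phi v_i\|^2$. These numbers sum to $\tau^2d-(\tau^2-\sigma^2)\mathrm{df}_t(w)$. ∎

### C.2 Proof of Lemma 1

Work on the event of Lemma 2 with $\varepsilon=1/25$. Ridge regression on a target vector $y$ predicts $\langle\alpha,y\rangle$ at $a$. Applying this to $\sigma z_m-\tau\Psi\mathbf Z_{0,m}$ and to $\Psi\theta^*+\epsilon$ gives (3). Moreover, $\alpha_s=\langle\phi_w(A_s),v\rangle$ for a vector with $\|v\|\le D$.

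**(a)** If $\varrho(a)<\sigma/T$, the claim follows from the symmetry of $\zeta$. Otherwise, (3) and (4) give
$$|h(a)|_1\ge0.71\varrho(a),\qquad0.92\varrho(a)\le|h(a)|_2\le1.08\varrho(a).$$
For a Gaussian index, $M^{-1/2}\langle\zeta,h(a)\rangle$ exceeds $\varrho(a)/3$ with probability above $1/3$. For a coordinate index, the Paley–Zygmund inequality shows that a fraction at least $\frac14(0.71/1.08)^2>\frac1{10}$ of the heads satisfy $|h_m(a)|\ge\frac12|h(a)|_1\ge\varrho(a)/3$. The random sign costs a factor of two.

**(b)** For every $\theta$, Cauchy–Schwarz gives
$$|\langle\psi(a),\theta\rangle|=|\langle u,\theta\rangle+\langle\alpha,\Psi\theta\rangle|\le\varrho(a)\sqrt{\|\theta\|^2/\tau^2+\|\Psi\theta\|^2/\sigma^2}.\tag{7}$$
This is the dual form of (b).

**(c)** By (3) and (5), the error is at most $B\|u\|+C\sqrt{PL}(\|\alpha\|+1/T)$. Use $\|u\|\le\varrho(a)/\tau$ and $\|\alpha\|\le\varrho(a)/\sigma$. ∎

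### C.3 Proof of Proposition 2

Let $G$ have the $M+1$ columns $(\epsilon,-\theta^*)$ and $(z_m,\mathbf Z_{0,m})$. Its entries are independent and standard normal. With $J=[I,\,-\Psi]$,
$$\mathcal L_t(w)=\operatorname{tr}\big[(I-S_w)JGG^\top J^\top\big].$$
Given the optimizer's independent randomness, $(\alpha,u)$ is therefore a function of $GG^\top$.

For every orthogonal $O$, the matrix $GO$ has the same law as $G$ and the same value of $GG^\top$. Hence $G^\top(\alpha,u)$ is spherically symmetric. By (3), this vector equals $(\hat f(a)-f^*(a),\,h(a)/\sqrt M)$. Conditional on its being nonzero, its first coordinate divided by the root mean square of the others has Student's law. When it is zero, the event in the proposition does not occur. ∎

## D TECHNICAL DETAILS OF THE REGRET BOUNDS

### D.1 Small Joint Loss Gives Accurate Samples

Define the benchmark
$$\mathcal L_t^\circ=\sum_{s<t}\epsilon_s^2+B^2+\frac1M\Big(\sigma^2\sum_{s<t}\|\mathbf z_s\|^2+\tau^2\|\mathbf Z_0\|_F^2\Big).$$
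Call $w^\circ$ *sufficient* if $f^*=\langle\phi_{w^\circ},\theta^\circ\rangle$ and $\psi=U\phi_{w^\circ}$, with $\|\theta^\circ\|\le B$ and $\|U\|_{\rm op}\le1$. A sufficient trunk has joint loss at most $\mathcal L_t^\circ$: choose $b=\theta^\circ$ and $\theta_m=-\tau U^\top\mathbf Z_{0,m}$, so that $\hat f=f^*$ and $h_m=0$.

**Lemma 3.** *Suppose that (4) and (5) hold at time $t$, that a sufficient trunk exists, and that $\mathcal L_t(w_t)\le\mathcal L_t^\circ+\eta$. Write $\tilde f_t=\langle\chi,v_t\rangle$ with $\chi=(\phi_{w_t},\psi)$. For $\beta\ge1$,*
$$\|\hat f-f^*\|_t^2+\|b\|^2\le C\Gamma,\qquad\mathbb E_\zeta\big[\|\tilde f_t-f^*\|_t^2+\|v_t\|^2\big]\le C\beta^2\Gamma .$$

*Proof.* Put $g_0=\hat f-f^*$, $k_m=(\theta_m,\tau\mathbf Z_{0,m})$, and
$$\Lambda=I+\sum_{s<t}\chi(A_s)\chi(A_s)^\top,\qquad y_m=\sum_{s<t}z_{s,m}\chi(A_s).$$
Expanding the squares in the hypothesis gives
$$\|g_0\|_t^2+\|b\|^2+\frac1M\sum_m\|k_m\|_\Lambda^2\le B^2+\eta+\frac{2\tau^2}M\|\mathbf Z_0\|_F^2+2\sum_{s<t}\epsilon_sg_0(A_s)+\frac{2\sigma}M\sum_m\langle k_m,y_m\rangle .$$
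We bound the last three terms.

- By (4), $\|\mathbf Z_0\|_F^2/M\le2d$.
- By (5) for the pair $(\phi_{w_t},\phi_{w^\circ})$, the noise term is at most $\frac12(\|g_0\|_t^2+\|b\|^2)+C(PL+B^2)$.
- We have $2\sigma\langle k_m,y_m\rangle\le\frac12\|k_m\|_\Lambda^2+2\sigma^2\|y_m\|^2_{\Lambda^{-1}}$. Applying (4) to the $2d$ columns of $\Lambda^{-1/2}$ gives $\frac1M\sum_m\|y_m\|_{\Lambda^{-1}}^2\le3d$.

After rearrangement, the left side is at most $C\Gamma$. Finally, $v_t=(b,0)+\beta M^{-1/2}\sum_m\zeta_mk_m$. Since $\zeta$ is centered and isotropic, the expectation in the lemma equals $\|g_0\|_t^2+\|b\|^2+\frac{\beta^2}M\sum_m\|k_m\|_\Lambda^2$. ∎

### D.2 A General Regret Bound

**Lemma 4.** *Let $G\ge PL$ and $\xi_t\ge0$ be deterministic. Suppose that for each $t$ there is an event $\mathcal E_t$, determined before $\zeta_t$ and $\mathcal A_t$, of probability at least $1-2/T$, on which:*

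*(i) either $\xi_t\ge2$, or $\mathbb P_\zeta(\tilde f_t(a)\ge f^*(a)-\xi_t)\ge1/20$ for every $a$;*

*(ii) $\mathbb E_\zeta[\|\tilde f_t-f^*\|_t^2+\|v_t\|^2]\le G$.*

*Then $\mathbb ER(T)\le\sum_t\xi_t+C\sqrt{\mathfrak dGT}$. For i.i.d. sets of at most $K$ actions, $\mathfrak d$ may be replaced by $KL$.*

*Proof.* Condition on the past and on $\mathcal A_t$. Draw an independent second index, with sample $\tilde f_t'$ and greedy action $A_t'$. Put $g_t=\tilde f_t-f^*$, $g_t'=\tilde f_t'-f^*$, and $\bar g=\min(1,|g|)$. Let $\Delta_t\in[0,2]$ be the regret of round $t$.

If the second sample satisfies the inequality in (i) at an optimal action, then greediness of both actions gives
$$\Delta_t\le\xi_t+g_t'(A_t')+g_t(A_t)-g_t(A_t').$$
Since $\Delta_t\le2$, each of the three error terms can be replaced by twice its truncated absolute value. The event concerning the second sample is conditionally independent of $\Delta_t$. Exchanging the two indices and summing yields
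$$\mathbb ER(T)\le4+\sum_t\xi_t+40\,\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\big(2\bar g_t(A_t)+\bar g_t'(A_t)\big).\tag{8}$$
The two sequences are treated identically, so consider $g_t$.

**Adaptive sets.** By Cauchy–Schwarz and the definition of $\mathfrak d$,
$$\sum_t\mathbf 1_{\mathcal E_t}\bar g_t(A_t)\le\Big(\mathfrak d\sum_t\mathbf 1_{\mathcal E_t}\big(1+\|v_t\|^2+\|g_t\|_t^2\big)\Big)^{1/2}.$$
Jensen's inequality and (ii) finish this case.

**I.i.d. sets.** Let $\mu_t$ be the law of $A_t$ given the past and both indices, but not $\mathcal A_t$. It has a density $q_t\le1$ with respect to the measure $\mu(E)=\mathbb E|\mathcal A_1\cap E|$, whose mass is at most $K$. With $Q_t=\sum_{s<t}q_s$, we have pointwise
$$\sum_tq_t\mathbf 1\{Q_t<1\}\le2,\qquad\sum_t\frac{q_t^2}{Q_t}\mathbf 1\{Q_t\ge1\}\le2\log T.$$
The second bound uses $q_t/Q_t\le2\log(Q_{t+1}/Q_t)$. Cauchy–Schwarz now gives
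$$\sum_t\mu_t(\bar g_t)\le\min(2K,T)+\Big(2K\log T\sum_t\sum_{s<t}\mu_s(\bar g_t^2)\Big)^{1/2}.\tag{9}$$

For fixed $g$, the process $\exp\big(\sum_{s<t}[\frac12\mu_s(\bar g^2)-\bar g(A_s)^2]\big)$ is a supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. Apply Ville's inequality on a $1/T$-cover of the functions $g=\langle\chi,v\rangle-f^*$ with $\|v\|\le T$. With probability at least $1-1/T$, for all $t$ and all such $g$,
$$\sum_{s<t}\mu_s(\bar g^2)\le C\big(\|g\|_t^2+\|v\|^2+PL\big).$$
For $\|v\|>T$ this inequality is trivial. Its left side never exceeds $T$, so (ii) gives $\mathbb E\sum_{s<t}\mu_s(\bar g_t^2)\le CG$, including the failure events. Substitute into (9), and use $\mathbb E\bar g_t(A_t)=\mathbb E\mu_t(\bar g_t)$ in (8). ∎

### D.3 Proof of Theorem 1

Let $\mathcal E_t$ be the event that (4) and (5) hold at time $t$. Lemma 1(a) and (c), together with $\beta\ge3\beta_0$, give condition (i) with $\xi_t=\beta\sigma/T$. The initial trunk is sufficient, so (2) and Lemma 3 give condition (ii) with $G=C\beta^2\Gamma$. Lemma 4 proves the theorem, since $\sigma\le\sqrt\Gamma$.

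For deep linear trunks, every $g=\langle\chi,v\rangle-f^*$ is linear, with squared coefficient norm at most $2B^2D^2(1+\|v\|^2)$. Term $t$ in the definition of $\mathfrak d$ is thus at most $\min(1,\|a_t\|^2_{V_t^{-1}})$, where $V_t=I/(2B^2D^2)+\sum_{s<t}a_sa_s^\top$. The elliptical potential lemma gives $\mathfrak d\le1+2d\log(1+2B^2D^2T)=O(dL)$. ∎

### D.4 Proof of Theorem 2

We may assume $\Gamma\le T$, since otherwise the bound is trivial. The trunk $w^\circ$ is sufficient, so Lemma 3 gives condition (ii). It also gives $\|\hat f-f^*\|_t^2+\|b\|^2\le C\Gamma$.

Cover the class $\{\langle\phi_w,b\rangle-f^*:\|b\|^2\le C\Gamma\}$ at scale $1/T$ by $e^{O(PL)}$ of its own members. Apply Assumption 2 and Azuma's inequality to each member $g=\langle\psi,\theta\rangle+r$. With probability at least $1-1/T$, for all members and all $t\ge CPL$, at least $t/4$ earlier rounds satisfy $|g(A_s)|\ge\|r\|_\infty/\nu$. Therefore $\|r\|_\infty\le2\nu\|g\|_t/\sqrt t$.

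For the member nearest to $\hat f-f^*$, it follows that
$$\|r\|_\infty\le C\nu\sqrt{\Gamma/t},\qquad\|\theta\|+\|\Psi\theta\|\le C\nu\sqrt\Gamma .$$
By (7), $|\hat f(a)-f^*(a)|\le C\nu\sqrt\Gamma\,(\varrho(a)+t^{-1/2})$ for all $a$. Lemma 1(a) gives condition (i) with $\xi_t=\beta/\sqrt t$ for $t\ge CPL$. Take $\xi_t=2$ in earlier rounds and apply Lemma 4. ∎

**Verification of the example.** Use linear trunks of width $d=2k$ and operator norm at most one that read $a_1$ and at most $k$ coordinates of $a_2$. Let $\psi(a)=(a_1,0)$. Assumption 1 holds with $P=2k$ and $D=3N\sqrt{k+1}$. Selecting the support of $\omega$ gives a sufficient trunk with $B=1$.

Every error is $g=\langle a_1,\theta\rangle+\langle a_2,\omega'\rangle$, where $\|\theta\|\le1+\|b\|$ and $\omega'$ is $2k$-sparse. Its second term $r$ satisfies $\|r\|_\infty\le2k\|\omega'\|_\infty$. For one action, condition on everything except the coordinate at which $|\omega'|$ is largest. This shows that $|g|<\|\omega'\|_\infty/(2K)$ with probability at most $1/(2K)$. A union bound gives Assumption 2 with $\nu=4kK$.

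## E PROOFS FOR THE OTHER DESIGNS

Put $\kappa=\tau^2-\sigma^2$. On the event of Proposition 1, the coupled trunk in Theorem 3 minimizes
$$\mathcal J(W)=\mathcal L_t^{\rm base}(W)+\kappa\,\mathrm{df}_t(W)+\gamma\|W-I\|_F^2$$
to within $10\varepsilon d\max(\sigma,\tau)^2$. Let $s_i$ be its singular values and $s_{\min}$ the smallest. Since $\operatorname{tr}W\le\sum_is_i$, we have $\|W-I\|_F^2\ge\sum_i(1-s_i)^2$.

### E.1 Proof of Theorem 3(a)

Suppose that $s_{\min}<1$. Replace $W$ by $(W^\top W)^{1/2}$ and raise one smallest eigenvalue to one. The penalty falls by at least $\gamma(1-s_{\min})^2$.

The matrix $\Phi\Phi^\top$ increases by a positive semidefinite matrix of rank at most one. Hence so does $S_w=I-(I+\Phi\Phi^\top)^{-1}$, and its increment has norm at most one. The base loss $Y^\top(I-S_w)Y$ cannot increase, and $\mathrm{df}_t$ increases by a number in $[0,1]$. Taking $\varepsilon=c/d$ gives
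$$\gamma(1-s_{\min})^2\le\max(\kappa,0)+10\varepsilon d\max(\sigma,\tau)^2\le\frac{\max(\kappa,0)+\gamma}2<\gamma .$$
Thus $s_{\min}\ge s_0$ for a constant $s_0\in(0,1]$.

Consequently $f^*=\langle\phi_{W_t},W_t^{-\top}\theta^*\rangle$, and the current trunk is sufficient for its tied prior with $B=1/s_0$. Lemmas 1, 3 and 4 apply as in Appendix D.3, with $\mathfrak d,\Gamma=O(dL)$.

Stop-gradient training minimizes $\mathcal J$ exactly with $\kappa=0$, so the same comparison gives $s_{\min}\ge1$. The current trunk is then sufficient for either prior, with $U=I$ or $U=W_t^{-1}$. ∎

### E.2 Proof of Theorem 3(b)

**Instance.** For a small constant $c_0$, let
$$\delta=\frac{c_0}{\beta^2\log T},\qquad n=\lceil\delta^{-2}\rceil,\qquad\Delta=n^{-1/2},\qquad\theta^*=(\Delta,2\Delta).$$
For large $T$ we have $T\ge8\delta^{-4}$. Action $e_1$ is noiseless, and $e_2$ has standard normal noise. Offer only $e_2$ for $n$ rounds, then only $e_1$ through round $\lceil T/2\rceil$, and both actions afterwards.

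Consider a reference run in which $e_1$ is also forced in the final phase. We show that, with constant probability, every sample in that phase strictly prefers $e_1$, whichever minimizer is used. The actual run then coincides with the reference run by induction.

**Coordinates.** In a final-phase round, let $n_1$ be the number of past plays of $e_1$. Then $n_1/n\ge\delta^{-2}$. Put
$$V=\operatorname{diag}(n_1,n),\qquad F=V^{1/2}W^\top,\qquad\Lambda=I+F^\top F,\qquad S=F\Lambda^{-1}F^\top .$$
Let $\bar\theta$ be the vector of empirical means and $y=V^{1/2}\bar\theta$. Up to a constant, the base loss is $E=y^\top(I-S)y$. Also $\mathrm{df}_t=\ell_1+\ell_2$, where $1>\ell_1\ge\ell_2\ge0$ are the eigenvalues of $S$.

We have $y_1\ge1/\delta$ and $y_2\sim\mathcal N(2,1)$. Work on the event $|y_2|\le1/4$, which has probability at least $1/40$, and on the event of Proposition 1 with $\varepsilon=\delta$. Implicit constants below do not depend on $c_0$.

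**Collapse.** Compare $W_t$ with the orthogonal projector onto $\bar\theta$. The projector has penalty $\gamma$, effective dimension at most one, and $E\le\|\bar\theta\|^2\le2\delta^2$. Therefore
$$E+\kappa(\ell_1+\ell_2)+\gamma(1-s_{\min})^2\le\kappa+\gamma+O(\delta).$$
In particular $E=O(1)$. Since $E\ge(1-\ell_1)\|y\|^2$, we get $1-\ell_1=O(\delta^2)$, and hence
$$E+\kappa\ell_2+\gamma(1-s_{\min})^2\le\gamma+O(\delta).\tag{10}$$

Because $\kappa>\gamma$, (10) keeps $\ell_2$ bounded away from one. But $\ell_2\ge ns_{\min}^2/(1+ns_{\min}^2)$, so $s_{\min}=O(\delta)$. Substituting into (10) gives $E=O(\delta)$ and $\ell_2=O(\delta)$.

The triangle inequality in the norm of $I-S$ gives $y_1\sqrt{1-S_{11}}\le\sqrt E+|y_2|$. Thus $1-S_{11}=O(\delta^2)$ and
$$S_{22}=\ell_1+\ell_2-S_{11}=O(\delta).$$

**Decisions.** The vector $V^{1/2}(\hat f(e_1),\hat f(e_2))^\top$ equals $Sy$, and $\|y-Sy\|^2\le E$. Hence
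$$\hat f(e_1)\ge\Delta\big(1-O(\sqrt\delta)\big),\qquad\hat f(e_2)\le\Delta\big(\tfrac14+O(\sqrt\delta)\big).$$

Write $\Phi=QF$, where $Q$ has orthonormal columns and is deterministic in the reference run. Let
$$\xi=M^{-1/2}\sum_m\zeta_m(Q^\top z_m,\mathbf Z_{0,m})\in\mathbb R^4.$$
Given $\zeta$, this vector is $\mathcal N(0,\|\zeta\|^2I_4/M)$. With probability at least $1-1/T$, we therefore have $\|\xi\|=O(\sqrt{\log T})$ in every round.

With $v=\Lambda^{-1}We_i$, the perturbation at $e_i$ is $\beta\langle(\sigma Fv,\tau v),\xi\rangle$. Since $\sigma<\tau$ and $\|v\|_\Lambda^2=S_{ii}/V_{ii}$,
$$|\tilde f(e_i)-\hat f(e_i)|\le\beta\tau\|\xi\|\sqrt{S_{ii}/V_{ii}}=O\big(\beta\sqrt{\delta\log T}\big)\Delta=O(\sqrt{c_0})\Delta$$
for both $i$. For small $c_0$, every sample prefers $e_1$. The events used have joint probability at least $1/40-2/T\ge1/80$. Therefore $\mathbb ER(T)\ge\Delta\lfloor T/2\rfloor/80$. ∎

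### E.3 Proof of Proposition 3

All actions below are signed basis vectors. Replacing a nonzero column $We_2$ by zero preserves feasibility and strictly reduces the penalty. Hence $W_te_2=0$ whenever this replacement does not increase the training loss.

**Tied prior, coupled training.** Order the actions as $e_1,-e_1,e_2$, and take $\theta^*=(1/4,1/2)$. While $e_2$ is unplayed, the loss does not depend on $We_2$. Thus $\tilde f(e_2)=0\le\max\{\tilde f(e_1),\tilde f(-e_1)\}$, and $e_2$ is never played. The regret is at least $T/4$.

**Tied prior, stop-gradient.** Use the same actions with $\theta^*=(1/(4n_0),1/(2n_0))$. Let $\pm e_1$ be noiseless, give $e_2$ Bernoulli rewards,and force $e_2$ for the first $n_0$ rounds. With probability at least $1/2$, all these rewards are zero. Zeroing $We_2$ then cannot increase the base loss, so $e_2$ is never played again. The expected regret is at least $(T-n_0)/(8n_0)$.

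**Detached prior, stop-gradient.** Let $\Delta=\min(1,\beta\tau)/2$. Use the actions $e_1,\pm e_2$ with noiseless rewards and $\theta^*=(\Delta,0)$. Again $W_te_2=0$, so the prior at $e_2$ is never cancelled:
$$\tilde f(\pm e_2)=\pm\beta\tau\xi,\qquad\xi=M^{-1/2}e_2^\top\mathbf Z_0\zeta .$$
Ridge shrinkage gives $\hat f(e_1)\le\Delta$. Given $\zeta$, the variable $\xi$ is $\mathcal N(0,\|\zeta\|^2/M)$, so $\mathbb P(|\xi|>1/2)\ge c$ for every $M$.

Replacing $\zeta$ by $-\zeta$ preserves $|\xi|$ and reverses the perturbation at $e_1$. With probability at least $c/2$ in each round, we therefore have $\tilde f(e_1)\le\Delta<|\tilde f(e_2)|$. Each such round incurs regret $\Delta$. ∎

## REFERENCES

- [E++] *Scalable Exploration via Ensemble++*.
- Abbasi-Yadkori, Pál & Szepesvári (2011). Improved algorithms for linear stochastic bandits.
- Abeille & Lazaric (2017). Linear Thompson sampling revisited.
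- Agarwal, Jin & Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation.
- Ciosek, Fortuin, Tomioka, Hofmann & Turner (2020). Conservative uncertainty estimation by fitting prior networks.
- Hwang & Oh (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- Janz, Akhavan & Szepesvári (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Läuter (1996). Exact t and F tests for analyzing studies with multiple endpoints.
- Lu & Van Roy (2017). Ensemble sampling.
- Lyle, Rowland & Dabney (2022). Understanding and preventing capacity loss in reinforcement learning.
- Osband, Blundell, Pritzel & Van Roy (2016). Deep exploration via bootstrapped DQN.
- Osband, Aslanides & Cassirer (2018). Randomized prior functions for deep reinforcement learning.
- Russo & Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration.
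- Simchi-Levi & Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability.
- Sun, Wang & Xu (2025). Provable anytime ensemble sampling algorithms in nonlinear contextual bandits.
- Xie, Foster, Bai, Jiang & Kakade (2023). The role of coverage in online reinforcement learning.
- Xu, Wen, Zhao & Gu (2022). Neural contextual bandits with deep representation and shallow exploration.
- Xu & Zeevi (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits.
- Zhang, Zhou, Li & Gu (2021). Neural Thompson sampling.
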